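\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prp}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathcal I}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{\bfseries Design weights for dependent populations: exact risk transfer and a calibrated full-likelihood posterior under informative sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show how to attach design weights to an arbitrary statistic, including the full log-likelihood of a model in which all units are dependent. The statistic is written as a multilinear polynomial in the indicators of a reference Poisson sample with known probabilities $q_j$. It is then evaluated at the scaled weights $w_jq_j$ of the observed informative Poisson sample. This preserves its mean under every weight mechanism. If the weights are independent given the population, with conditional means at most $1/q_j$, its mean squared error does not increase. For every population model, target and sample size, the minimax quadratic risk over such mechanisms therefore equals that of the reference sample. When the bound on the mean weights is attained, limit distributions transfer as well, even for vanishing sampling fractions. The posterior built from the weighted log-likelihood is then calibrated with no sandwich correction. When the bound is slack, replacing $1.96$ by $2.34$ keeps $95\%$ intervals valid. We verify the conditions for Gaussian mixed models with arbitrary crossed, spatial or pedigree structure, which need not be nested in the design.
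\end{abstract}

\section{Introduction}

Analytic inference from an informative sample usually starts from a sum over units, each term of which is multiplied by a design weight. For independent units this approach is well understood. Morikawa, Terada and Kim (2025) found the semiparametric efficiency bound under Poisson sampling. It depends on the weights through $\bar\pi(x,y)=1/E_p(W\mid x,y)$, where $E_p$ is the population expectation. Morikawa, Kim and Chang (2026) built a general Bayesian procedure on the loss $\sum_j w_jq_j\log g_q(y_j\mid x_j;\theta)$, where $g_q\propto qf$ is a tilt of the analytic density $f$. They observed that its sensitivity and variability matrices agree at $q=\bar\pi$, although the loss is not a log-likelihood. They left correlated units to future work.

For a dependent population the log-likelihood is not a sum over units, and it has been unclear where the weights belong. Four approaches are in use.
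\begin{itemize}
\item Stagewise pseudo-likelihood (Pfeffermann et al., 1998; Rabe-Hesketh and Skrondal, 2006) needs the model to be nested in the design. Its consistency in general requires large samples within clusters.
\item Weighted pairwise likelihood (Rao, Verret and Hidiroglou, 2013; Yi, Rao and Li, 2016) was extended to essentially all linear mixed models and designs by Lumley and Huang (2023b). It can lose much efficiency, and it does not supply predictors of the random effects (Lumley and Huang, 2023a).
\item Joint models for responses and weights (Le\'on-Novelo and Savitsky, 2019) rely on a correct weight model.
\item Inverse sampling (Hinkins, Oh and Scheuren, 1997; Rao, Scott and Benhin, 2003) subsamples until the design is ignorable. The rate of each subsample cannot exceed the smallest inclusion probability.
\end{itemize}

We show that the role of $\bar\pi$ depends neither on independence of the units, nor on a parametric model, nor on asymptotics. One linear operation turns any statistic of a sample drawn with known probabilities $\bar\pi$ into a statistic of the informative sample with the same mean and variance (Theorem~\ref{thm:transfer}). This identifies the minimax risk of every estimation or prediction problem with quadratic loss (Corollary~\ref{cor:minimax}). The Horvitz--Thompson estimator and the loss of Morikawa, Kim and Chang are the additive special cases.

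We then apply the operation to the full log-likelihood. An invariance principle (Theorem~\ref{thm:invariance}) leads to a Bernstein--von Mises theorem with correct coverage (Theorem~\ref{thm:bvm}). No independent replicates are needed, which matters because a single dependent population offers none to resample. For Gaussian mixed models we verify the hypotheses from diverging information and a leverage condition, with no mixing or sparsity assumption (Theorem~\ref{thm:lmm}).

Several of our tools are classical. The multilinear extension is due to Owen (1972). Unbiased estimators with alternating signs go back to Goodman (1949), and Cohen and Kaplan (2011) study unbiased estimation of nonlinear functions under Poisson sampling. That the second moment of a multilinear polynomial depends only on the means and variances of its independent inputs is basic to the invariance principle of Mossel, O'Donnell and Oleszkiewicz (2010). We follow their scheme of smoothing and replacement; Keevash et al.\ (2021) give a version for sparse Bernoulli inputs. Chiba and Morikawa (2026) use a reference Poisson experiment for a different purpose, namely noninformative dependent designs on independent units. To our knowledge, the risk identity and the likelihood theory below are new.

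Section~\ref{sec:setup} fixes the framework, and Section~\ref{sec:transfer} gives the finite-sample results. Sections~\ref{sec:limit} and~\ref{sec:posterior} treat limit distributions and the posterior. Section~\ref{sec:lmm} covers mixed models and computation, and Section~\ref{sec:conclusion} discusses limitations.

\section{Basic Setup}
\label{sec:setup}

Let $U=\{1,\dots,N\}$ index the sampling units. The data arise in three steps.
\begin{enumerate}
\item A population $\F$ is drawn from a law $P$ in an arbitrary family $\mathcal P$. It contains the records $z_j=(x_j,y_j)$ and any latent variables, such as random effects or unreleased design variables.
\item Weights $W=(W_j)\in[1,\infty)^N$ are drawn from an unknown conditional law $K$ given $\F$, called the \emph{weight mechanism}.
\item Given $(\F,W)$, the indicators $I_j$ are independent Bernoulli variables with means $1/W_j$. We observe $(j,z_j,w_j)$ for $j\in A=\{j:I_j=1\}$.
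\end{enumerate}

Fix known functions $q_j=q_j(z_j)\in(0,1]$. The \emph{reference sample} is $R=\{j:B_j=1\}$, where the $B_j$ are independent Bernoulli variables with means $q_j$ given $\F$. It is never drawn. A \emph{reference statistic} $h=h(R)$ is a measurable function of $\{(j,z_j):j\in R\}$. If the $q_j$ do not involve the responses, the reference design is ignorable and its likelihood is the ordinary one.

Multistage Poisson sampling fits the same notation. In that case $U$ lists the units of all stages, and $W_j$ is the weight of unit $j$ at its own stage. An element is observed when every unit containing it is selected. Indicators inside unselected units are defined, but statistics ignore them.

Let $\mathcal K_q$ be the class of mechanisms satisfying
\begin{equation}
E\Bigl\{\prod_{j\in t}(W_j-1)\Bigm|\F\Bigr\}\le\prod_{j\in t}(q_j^{-1}-1)\qquad\text{for all }t\subseteq U.
\label{eq:class}
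\end{equation}
For weights that are independent given $\F$, this says only that $E(W_j\mid\F)\le1/q_j$. In the setting of Morikawa, Kim and Chang (2026) it reads $q\le\bar\pi$. The weights may be unbounded, and their laws may depend on the entire population. The reference design is itself the member of $\mathcal K_q$ with $W_j=1/q_j$.

\section{Multilinear weighting and exact transfer of risk}
\label{sec:transfer}

\subsection{The weighted version of a statistic}

For a reference statistic $h$, define
\begin{equation}
h^w=\sum_{t\subseteq A}h(t)\prod_{j\in t}w_jq_j\prod_{j\in A\setminus t}(1-w_jq_j).
\label{eq:hw}
\end{equation}
Only observed records enter. In a multistage design, the factors belonging to unobserved indicators sum to one and drop out.

If all $w_jq_j\le1$, then $h^w$ is the average of $h$ over inverse samples. At $q=\bar\pi$, however, $W_jq_j$ has conditional mean one. Unless the weights are degenerate, some coefficients in \eqref{eq:hw} are then negative, and their absolute sum can be exponentially large. The first theorem shows that this does not inflate the mean squared error.

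\begin{theorem}[Exact transfer]
\label{thm:transfer}
Let $h$ and $\tau=\tau(P,\F)$ take values in a separable Hilbert space.
\begin{enumerate}[label=(\alph*)]
\item For every weight mechanism, $E(h^w\mid\F,W)=E\{h(R)\mid\F\}$.
\item For every $K\in\mathcal K_q$,
\begin{equation}
E(\|h^w-\tau\|^2\mid\F)\le E\{\|h(R)-\tau\|^2\mid\F\}.
\label{eq:contraction}
\end{equation}
Equality holds if it holds in \eqref{eq:class}, and in particular for conditionally independent weights with means $1/q_j$.
\item Under single-stage sampling, $h^w$ is the only function of the sampled records and weights that satisfies (a) for all record values, all weights and all subpopulations $U'\subseteq U$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:transfer} gives the proof. For conditionally independent weights, it shows that weighting multiplies the variance of the interaction among the units in $t$ by $\prod_{j\in t}\rho_j$, where
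\begin{equation}
\rho_j=\frac{E(W_j\mid\F)-1}{q_j^{-1}-1}.
\label{eq:rho}
\end{equation}
We read $0/0$ as $1$. The threshold $q=\bar\pi$ is thus sharp: beyond it, the inflation grows exponentially with the order of the interaction.

\subsection{Minimax risk}

\begin{corollary}[Exact minimax risk]
\label{cor:minimax}
For every family $\mathcal P$, every target $\tau$ and every $N$,
\[
\inf_T\ \sup_{P\in\mathcal P,\,K\in\mathcal K_q}E\|T-\tau\|^2=\inf_h\ \sup_{P\in\mathcal P}E\|h(R)-\tau\|^2 ,
\]
where $T$ ranges over all functions of the informative sample. If $h$ is minimax on the right, then $h^w$ is minimax on the left.
\end{corollary}

The target may be a parameter, a regression function, a realized random effect or a finite-population quantity. With a constant $q=1/E(W_j\mid\F)$, the expected reference sample size is $(E\sum_Aw_j)^2/E\sum_Aw_j^2$. This is the effective sample size of Kish (1965), which is therefore exact in the minimax sense for all these problems.

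Three special cases are worth recording.
\begin{itemize}
\item \emph{Bayesian estimation.} Include $\theta$ in $\F$ and let $\mathcal P$ consist of the joint law under a prior. The weighted version of the reference posterior mean minimizes the largest Bayes risk over $\mathcal K_q$.
\item \emph{Prediction.} The weighted version of an empirical best predictor has no larger mean squared error than that predictor has under the reference design.
\item \emph{Testing.} Take $h,\tau\in\{0,1\}$. By Markov's inequality, each error probability of the test $1\{h^w>1/2\}$ is at most four times that of $h$.
\end{itemize}

\begin{remark}[The weighted likelihood]
For $h(R)=\sum_{j\in R}\log g_q(y_j\mid x_j;\theta)$, formula \eqref{eq:hw} returns the loss of Morikawa, Kim and Chang (2026). Their information identity is the second Bartlett identity of the reference sample, carried over by Theorem~\ref{thm:transfer}. For a dependent example, let $(y_j)$ be a Markov chain and let $q_j$ be free of the responses. With $\xi_j=w_jq_j$ and all indices running over $A$, the weighted log-likelihood is
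\[
\sum_j\xi_j\prod_{k<j}(1-\xi_k)\log f(y_j;\theta)+\sum_{i<j}\xi_i\xi_j\prod_{i<k<j}(1-\xi_k)\log f(y_j\mid y_i;\theta).
\]
\end{remark}

\section{Transfer of limit distributions}
\label{sec:limit}

Interval estimation needs more than two moments. From now on $N\to\infty$, and the population law, the mechanism and the $q_j$ may all change with $N$. We use the following condition.

\begin{enumerate}[label=(W)]
\item Given $\F$, the weights are independent. For a constant $\kappa\ge1$ they satisfy
\[
E(W_j\mid\F)\le1/q_j,\qquad q_j^2\,E\{W_j(W_j-1)\mid\F\}\le\kappa(1-q_j).
\]
\end{enumerate}

The second inequality follows from the first if $q_jW_j\le\kappa$. It also holds if $q_j\le1/2$ and the conditional coefficients of variation of the weights are bounded. No lower bound on $q_j$ is imposed. We call the reference design \emph{matched} if $\min_j\rho_j\ge1-\epsilon_N$ almost surely, for constants $\epsilon_N\to0$.

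The sensitivity of a statistic to single units is measured by
\[
L_p(h)=E\sum_{j\in R}|h(R)-h(R\setminus\{j\})|^p .
\]
A sequence of $\mathbb R^d$-valued reference statistics is \emph{stable} if $L_2(h)=O(1)$ and $L_4(h)\to0$. This is Lyapunov's condition applied to the jackknife differences, and it refers only to the reference design.

\begin{theorem}[Invariance]
\label{thm:invariance}
Assume (W). Let $h$ be stable, and suppose $h(R)-\tau\rightsquigarrow Z$ for some $\tau=\tau(P,\F)$. On an enlarged probability space there are variables $h^*$ such that
\[
h^w=E(h^*\mid\F,W,A),\qquad E|h^*-\tau|^2=E|h(R)-\tau|^2,\qquad h^*-\tau\rightsquigarrow Z .
\]
If the reference design is matched, then $E|h^*-h^w|^2\to0$, and hence $h^w-\tau\rightsquigarrow Z$.
\end{theorem}

The limit $Z$ need not be normal, and $h$ may have full degree in the indicators. The difficulty is that a replacement argument needs a moment above the second, which \eqref{eq:contraction} does not provide. The usual hypercontractive bounds deteriorate as $q_j\to0$. Appendix~\ref{app:invariance} shows instead that, after an arbitrarily slight smoothing, weighting is a contraction in $L_p$ for some $p>2$, uniformly in the $q_j$.

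\begin{remark}[Obtaining a matched design]
\label{rmk:match}
Suppose $E(W_j\mid\F)=1/\bar\pi(z_j)$. One may take $q_j=\bar\pi(z_j)$. Alternatively, keep an ignorable reference design with $q_j\le\min\{\bar\pi(z_j),1/2\}$. Retain each sampled unit with probability $r_j=q_j/\bar\pi(z_j)$, and give it the weight $w_j/r_j$. The result is an informative Poisson sample with mean weights $1/q_j$. It remains matched if $\bar\pi$ is replaced by a fixed sequence of lower approximations whose relative error tends uniformly to zero, however slowly.
\end{remark}

\begin{remark}[Stratified simple random sampling]
Suppose at least $f_gN_g$ of the $N_g$ units in stratum $g$ are selected by simple random sampling. Retain a random subset whose size is binomial with parameters $N_g$ and $(1-\epsilon)f_g$. By Bernstein's inequality, the result is within total variation distance $\sum_g\exp(-\epsilon^2f_gN_g/2)$ of a Poisson sample with weights $1/\{(1-\epsilon)f_g\}$. Our distributional conclusions apply whenever this bound vanishes and these weights satisfy (W).
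\end{remark}

\section{A calibrated posterior from the weighted full likelihood}
\label{sec:posterior}

Let $\Theta\subset\mathbb R^d$ be a compact box with the true value $\theta_0$ in its interior. Let $\ell(\theta)$ be the log-likelihood of the reference sample, and let $p_0$ be a continuous positive prior density. We propose the general Bayesian posterior
\begin{equation}
p^w(\theta\mid\text{data})\propto\exp\{\ell^w(\theta)\}\,p_0(\theta),
\label{eq:posterior}
\end{equation}
and write $\hat\theta$ for a maximizer of $\ell^w$. If all $w_j=1/q_j$, this is the ordinary posterior. The pseudo-posterior of Savitsky and Toth (2016) needs a sandwich adjustment (Williams and Savitsky, 2021). We show that \eqref{eq:posterior} does not.

Let $\I$ be positive definite matrices whose smallest eigenvalue diverges, and put $u=\I^{1/2}(\theta-\theta_0)$. Different coordinates may be estimated at different rates. The following conditions concern the reference design alone.

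\begin{enumerate}[label=(L\arabic*)]
\item We have $\ell(\theta)-\ell(\theta_0)=u^\top S(\theta)-\tfrac12u^\top J(\theta)u$ for reference statistics $S$ and $J$ of class $C^{d+1}$ in $\theta$, with $ES(\theta)=0$. Their derivatives of orders $0,\dots,d+1$ have second moments bounded uniformly in $\theta$ and $N$.
\item For each $\theta$, the entries of $J(\theta)$ have variances tending to zero, and $EJ(\theta_0)\to\Id$. For some $c>0$, $E\{\ell(\theta_0)-\ell(\theta)\}\ge c|u|^2$ on $\Theta$.
\item The normalized score $S(\theta_0)$ is stable and converges in law to $N(0,\Id)$.
\end{enumerate}

\begin{theorem}[Bernstein--von Mises theorem and coverage]
\label{thm:bvm}
Assume (W) and (L1)--(L3).
\begin{enumerate}[label=(\alph*)]
\item The posterior law of $\I^{1/2}(\theta-\hat\theta)$ converges in probability to $N(0,\Id)$, both in total variation and in its first two moments.
\item If the reference design is matched, then
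\[
\I^{1/2}(\hat\theta-\theta_0)\rightsquigarrow N(0,\Id),\qquad 2\{\ell^w(\hat\theta)-\ell^w(\theta_0)\}\rightsquigarrow\chi^2_d .
\]
Equal-tailed credible intervals for linear functions of $\theta$ have asymptotically exact coverage.
\item Without matching, $\I^{1/2}(\hat\theta-\theta_0)$ is tight, and each subsequential limit is dominated by $N(0,\Id)$ in convex order. Let $\phi$ be the standard normal density, $z_\alpha$ its $1-\alpha/2$ quantile, and $r_\alpha=2\phi(z_\alpha)/\alpha$. For $a\ne0$, the posterior mean of $a^\top\theta$ plus or minus $r_\alpha$ posterior standard deviations has limiting coverage at least $1-\alpha$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:bvm} for the proof. Since the mechanism may vary with $N$, the conclusions are uniform over mechanisms with a common $\kappa$ and, in (b), a common $\epsilon_N$.

When $\I$ is the Fisher information of the reference sample, part (c) says that $\hat\theta$ is asymptotically unbiased with covariance at most $\I^{-1}$. This guarantee cannot be improved over the class, because $\I^{-1}$ is the information bound under the reference design, which belongs to it.

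\begin{remark}[The factor in part (c)]
At the $95\%$ level, $r_\alpha\approx2.34$. Some widening is needed when the weights may depend on the whole population. Take independent $N(\theta,1)$ responses and $q_j=1/2$. Set all weights to $1$ when $|\sum_U(y_j-\theta_0)|>z_\alpha\sqrt{2N}$, and to $2$ otherwise. On the first event the unwidened interval misses $\theta_0$ in the limit, and on the second it behaves as under the reference design. Its limiting coverage is therefore below $1-\alpha$.
\end{remark}

\section{Linear mixed models with arbitrary dependence}
\label{sec:lmm}

\subsection{Asymptotic validity}

Suppose the $M$ elements of the population follow
\begin{equation}
y\sim N(X\beta,\Sigma_\gamma),\qquad\Sigma_\gamma=\sum_{r=1}^k\gamma_rV_r,\qquad V_1=\Id .
\label{eq:lmm}
\end{equation}
The $V_r$ are arbitrary positive semidefinite matrices with uniformly bounded diagonal entries. They may describe nested or crossed factors, random slopes, kinship or spatial proximity. The parameter $\theta=(\beta,\gamma)$ has fixed dimension, and every $\gamma_r$ is positive on $\Theta$.

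The design has at most $m$ stages. Its sampling units are nonrandom sets of at most $m$ elements, with $m$ fixed, and they need bear no relation to the $V_r$. The groups that share a random effect may have any size. The $q_j$ are nonrandom and may depend on the covariates.

Let $s$ be the set of elements in the reference sample, and let $\Sigma_{\gamma,s}$ be the corresponding principal submatrix. Then $\ell(\theta)$ is the normal log-density of $y_s$. Let $\I=\operatorname{diag}(\I_\beta,\I_\gamma)$ be its Fisher information at $\theta_0$, averaged over $s$.

\begin{theorem}[Mixed models]
\label{thm:lmm}
Suppose that:
\begin{enumerate}[label=(\roman*)]
\item the smallest eigenvalue of $\I$ tends to infinity;
\item for each $\gamma$, the rows $x_i^*$ of $\Sigma_{\gamma,s}^{-1}X_s\I_\beta^{-1/2}$ satisfy $E\sum_{i\in s}|x_i^*|^4\to0$.
\end{enumerate}
Then (L1)--(L3) hold. Hence Theorem~\ref{thm:bvm} applies under every mechanism satisfying (W).
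\end{theorem}

Appendix~\ref{app:lmm} contains the proof. For the variance components, diverging information is the only requirement. Condition (ii) excludes high leverage for the fixed effects. Since $E\sum_i|x_i^*|^2$ is bounded, it follows from (i) whenever the entries of $\Sigma_{\gamma,s}^{-1}X_s$ are bounded.

For example, in a two-way crossed model $\Sigma_{\gamma,s}=\gamma_1\Id+Z\Psi Z^\top$, with $Z$ an incidence matrix and $\Psi$ diagonal. Then $\Sigma_{\gamma,s}^{-1}Z=Z(\gamma_1\Id+\Psi Z^\top Z)^{-1}$, and the matrix being inverted is diagonally dominant with margin $\gamma_1$. So (ii) follows from (i) for an intercept and bounded row and column covariates, however unbalanced the layout.

\subsection{Computation}

The sum \eqref{eq:hw} has $2^{|A|}$ terms. It splits over independent blocks and collapses for Markov models. For well-conditioned mixed models it can be approximated by ordinary subsampling followed by extrapolation, in the spirit of Cook and Stefanski (1994).

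Suppose $\|\Sigma_\gamma\|\le C_0$ and $q_jW_j\le\kappa$. Put $\Omega=\Id-\Sigma_{\gamma,s}/C_0$. Let $\ell_\nu$ be the log-likelihood obtained by truncating at $i=\nu$ the two series
\[
\log\det\Sigma_{\gamma,s}=|s|\log C_0-\sum_{i\ge1}\frac{\tr\Omega^i}{i},\qquad\Sigma_{\gamma,s}^{-1}=C_0^{-1}\sum_{i\ge0}\Omega^i .
\]

\begin{algo}[Subsample and extrapolate]
\label{algo}
Set $D=m(\nu+1)$. For $i=0,\dots,D$:
\begin{enumerate}
\item Draw $T$ independent subsamples of $A$, retaining unit $j$ with probability $iw_jq_j/(D\kappa)$.
\item Let $\bar\ell_i(\theta)$ be the average of $\ell_\nu(\theta)$ over these subsamples.
\end{enumerate}
Return $\tilde\ell=\sum_{i=0}^Da_i\bar\ell_i$, where $a_i=\prod_{0\le l\le D,\ l\ne i}(D\kappa-l)/(i-l)$.
\end{algo}

\begin{prp}[Polynomial-time evaluation]
\label{prp:compute}
Assume (W), $\|\Sigma_\gamma\|\le C_0$ on $\Theta$, $q_jW_j\le\kappa$, and that $X$ has bounded entries. There are $\nu=O(\log M)$ and $T=M^{O(1)}$ for which $\sup_\Theta|\tilde\ell-\ell^w|\to_p0$.
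\end{prp}

This is proved in Appendix~\ref{app:compute}. Under the conditions of Theorem~\ref{thm:lmm}, the conclusions of Theorem~\ref{thm:bvm} then hold with $\tilde\ell$ in place of $\ell^w$.

\section{Concluding remarks}
\label{sec:conclusion}

An informative Poisson sample whose independent weights have conditional means at most $1/q_j$ is worth exactly as much, in minimax quadratic risk, as a sample drawn with the known probabilities $q_j$. This holds whatever the dependence in the population. The same operation yields a weighted full likelihood whose posterior is calibrated in the matched case.

The results have limits. Selection must be Poisson at each stage, or reducible to it by subsampling. Centering needs no weight model, but the variance guarantee needs a valid bound on the mean weights. Optimality is in the minimax sense, so a smaller variance may be possible at a particular mechanism. Theorems~\ref{thm:transfer}--\ref{thm:bvm} allow $q_j$ to depend on the response, whereas Theorem~\ref{thm:lmm} verifies their conditions only for ignorable reference designs. Exact calibration there may require the subsampling of Remark~\ref{rmk:match}. Finally, the exponent in Proposition~\ref{prp:compute} can be large, and we have no polynomial-time algorithm for general covariance matrices with unbounded spectrum.

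\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:transfer} and Corollary~\ref{cor:minimax}}
\label{app:transfer}

Condition on $\F$. Define the multilinear extension of $h$ and expand it about $q$:
\[
F(x)=\sum_{t\subseteq U}h(t)\prod_{j\in t}x_j\prod_{j\notin t}(1-x_j)=\sum_{t\subseteq U}c_t\prod_{j\in t}(x_j-q_j).
\]
The coefficients $c_t$ depend only on $\F$. We have $h(R)=F(B)$, and $h^w=F(\xi)$ with $\xi_j=I_jW_jq_j$. Put $v_j=q_j(1-q_j)$ and $v_t=\prod_{j\in t}v_j$.

Given $(\F,W)$, the $\xi_j$ are independent, with means $q_j$ and variances $q_j^2(W_j-1)$. The products $\prod_{j\in t}(\xi_j-q_j)$ are therefore orthogonal, and they are centered for $t\ne\emptyset$. The same is true with $B$ in place of $\xi$. Both sides of (a) thus equal $c_\emptyset$, and
\begin{align*}
E(\|h^w-\tau\|^2\mid\F)&=\|c_\emptyset-\tau\|^2+\sum_{t\ne\emptyset}\|c_t\|^2\,E\Bigl\{\prod_{j\in t}q_j^2(W_j-1)\Bigm|\F\Bigr\},\\
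E\{\|h(R)-\tau\|^2\mid\F\}&=\|c_\emptyset-\tau\|^2+\sum_{t\ne\emptyset}\|c_t\|^2v_t .
\end{align*}
Since $v_j=q_j^2(q_j^{-1}-1)$, part (b) follows from \eqref{eq:class}.

For (c), let $T$ be another such function. For every $U'$ and all records and weights,
\[
\sum_{t\subseteq U'}\Pr(A=t\mid\F,W)\,(T-h^w)(t)=0 .
\]
By induction on $|U'|$, the terms with $t\ne U'$ vanish. The remaining probability is $\prod_{j\in U'}w_j^{-1}>0$, so $T=h^w$ on $U'$ as well.

In Corollary~\ref{cor:minimax}, the inequality ``$\le$'' follows by taking $T=h^w$. For the reverse inequality, take $W_j=1/q_j(z_j)$. Then $A$ has the law of $R$, and every $T$ is a reference statistic. \qed

\medskip
We record one more consequence of the expansion. Since $\partial_jF(B)$ does not involve $B_j$, we have $L_p(h)=\sum_jE\{q_j|\partial_jF(B)|^p\}$. Hence
\begin{equation}
E\sum_t|t|\,v_t|c_t|^2=\sum_jE\{v_j|\partial_jF(B)|^2\}\le L_2(h).
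\label{eq:influence}
\end{equation}
In particular, $\Var h\le L_2(h)$ when $h$ depends on $R$ alone and $q$ is nonrandom. This is the Efron--Stein inequality.

\subsection{Proof of Theorem~\ref{thm:invariance}}
\label{app:invariance}

\begin{lemma}
\label{lem:lp}
For $\lambda\in(0,1)$ and $\kappa_*\ge1$, there is $p\in(2,3)$ with the following property. Let $F$ be any real multilinear polynomial and let $q\in(0,1]^N$. Let $X_j$ be independent and centered, with $EX_j^2\le v_j$ and $E|X_j|^3\le\kappa_*v_j$. Then
\[
E|F(q+\lambda X)|^p\le E|F(B)|^p .
\]
\end{lemma}

\begin{proof}
Replace one coordinate at a time, conditioning on the others. It then suffices to show that $E|a+\lambda bX|^p\le E|a+bY|^p$ for real $a,b$ and a single coordinate, where $Y=B-q$. By scaling and continuity we may take $a=1$.

Write $p=2+e$ with $0<e<1/16$, and let $k_p=p(p-1)/2$. Taylor's formula gives
\[
\psi(x):=|1+x|^p-1-px=k_p\,x^2\int_0^1 2(1-r)|1+rx|^e\,dr .
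\]
The function $r\mapsto(1+rx)/(1+|x|)$ has modulus at most one on $[0,1]$. Either its slope has modulus at least $1/4$, or the function is at least $1/2$ throughout. So its modulus is below $e$ on a set of length at most $8e$. It follows that
\[
e^e(1-16e)\,k_p\,x^2(1+|x|)^e\le\psi(x)\le k_p\,x^2(1+|x|)^e .
\]
Since $(1+|\lambda bX|)^e\le(1+|b|)^e(1+e|X|)$,
\[
E\psi(\lambda bX)\le k_p\,b^2(1+|b|)^e\,v\cdot\lambda^2(1+e\kappa_*).
\]
On the other side, $1+|bY|\ge(1+|b|)|Y|$ and $E|Y|^p=v\{q^{1+e}+(1-q)^{1+e}\}\ge2^{-e}v$. Therefore
\[
E\psi(bY)\ge k_p\,b^2(1+|b|)^e\,v\cdot2^{-e}e^e(1-16e).
\]
As $e\downarrow0$, the final factors in these two bounds tend to $\lambda^2$ and $1$. Choose $e$ so small that the first is at most the second. Because $X$ and $Y$ are centered, the claim follows.
\end{proof}

\emph{Step 1: matching the variances.} Given $\F$, the $\xi_j$ are independent, with means $q_j$ and variances $\rho_jv_j$. Also
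\[
E(|\xi_j-q_j|^3\mid\F)=q_j^3\,E\Bigl\{\frac{(W_j-1)^3+W_j-1}{W_j}\Bigm|\F\Bigr\}\le q_j^3\,E\{W_j(W_j-1)\mid\F\}\le\kappa v_j .
\]
Let $B'$ be a copy of $B$ that is independent of everything else given $\F$. Put
\[
\xi_j^*=\xi_j+(1-\rho_j)^{1/2}(B_j'-q_j),\qquad h^*=F(\xi^*).
\]
Given $\F$, the variables $\xi_j^*-q_j$ are independent and centered. They have variances $v_j$ and third absolute moments at most $\kappa_*v_j$, where $\kappa_*=4(\kappa+1)$.

Multilinearity gives $E(h^*\mid\F,W,A)=h^w$, and orthogonality gives the equality of mean squared errors. In the matched case, \eqref{eq:influence} yields
\[
E|h^*-h^w|^2=E\sum_t\Bigl(1-\prod_{j\in t}\rho_j\Bigr)v_t|c_t|^2\le\epsilon_NL_2(h)\to0 .
\]

\emph{Step 2: smoothing.} It remains to compare characteristic functions. Replace $F$ by $a^\top(F-\tau)$ for a fixed vector $a$; this preserves stability. Let $\varphi$ be the sine or the cosine.

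Fix $\lambda\in(0,1)$ and put $F_\lambda(x)=F(q+\lambda(x-q))$. Since $(1-\lambda^{|t|})^2\le(1-\lambda)|t|$, inequality \eqref{eq:influence} gives
\[
E|F(x)-F_\lambda(x)|^2\le(1-\lambda)L_2\qquad\text{for }x=B\text{ and for }x=\xi^* .
\]

\emph{Step 3: replacement.} Take $p$ from Lemma~\ref{lem:lp}. Condition on $\F$, with $B$ independent of $\xi^*$, and replace $B_j$ by $\xi_j^*$ for $j=1,\dots,N$ in turn. At step $j$,
\[
F_\lambda=a_j+\lambda(x_j-q_j)b_j ,
\]
where $(a_j,b_j)$ depends only on the other coordinates. Here $b_j=(\partial_jF)(q+\lambda X)$, and each $X_i$ is either $\xi_i^*-q_i$ or $B_i-q_i$. Lemma~\ref{lem:lp} gives
\[
E(|b_j|^p\mid\F)\le E\{|\partial_jF(B)|^p\mid\F\}.
\]
Expand $\varphi$ to second order about $a_j$. The terms of orders zero, one and two have the same expectation for $x_j=B_j$ and for $x_j=\xi_j^*$. For an increment $r$, the remainder is at most $\min(r^2,|r|^3)\le|r|^p$. The $p$th absolute moments of $\xi_j^*-q_j$ and $B_j-q_j$ sum to at most $(2+\kappa_*)q_j$.

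Summing over $j$, averaging over $\F$ and adding the errors of Step 2, we obtain
\[
|E\varphi\{F(\xi^*)\}-E\varphi\{F(B)\}|\le2\{(1-\lambda)L_2\}^{1/2}+(2+\kappa_*)L_p .
\]
By H\"older's inequality, $L_p\le L_2^{(4-p)/2}L_4^{(p-2)/2}\to0$. Let $N\to\infty$ and then $\lambda\uparrow1$. L\'evy's continuity theorem completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:bvm}}
\label{app:bvm}

\emph{Step 1: uniform control.} Weighting is linear and commutes with differentiation in $\theta$. Thus
\[
\ell^w(\theta)-\ell^w(\theta_0)=u^\top S^w(\theta)-\tfrac12u^\top J^w(\theta)u .
\]
By Theorem~\ref{thm:transfer}(b) and (L1), the norms of $S^w$ and $J^w$ in the Sobolev space $H^{d+1}(\Theta)$ have bounded second moments. This space embeds continuously in $C^1(\Theta)$. Hence the suprema and the Lipschitz constants of $S^w$ and $J^w$ are $O_p(1)$.

The functions $\bar J=EJ$ are uniformly Lipschitz. Theorem~\ref{thm:transfer}(b) with $\tau=\bar J(\theta)$, together with (L2), shows that $J^w(\theta)-\bar J(\theta)\to_p0$ for each $\theta$. The Lipschitz bounds make this convergence uniform on $\Theta$.

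\emph{Step 2: the posterior.} Since $ES=0$, condition (L2) gives $\tfrac12u^\top\bar J(\theta)u\ge c|u|^2$. With probability tending to one, therefore,
\begin{equation}
\ell^w(\theta)-\ell^w(\theta_0)\le|u|\sup_\Theta|S^w|-\tfrac c2|u|^2\qquad\text{for all }\theta\in\Theta .
\label{eq:global}
\end{equation}
Put $\Delta=S^w(\theta_0)$. On a bounded set of values of $u$, $\theta$ tends uniformly to $\theta_0$. Uniformly on such a set,
\begin{equation}
\ell^w(\theta)-\ell^w(\theta_0)=u^\top\Delta-\tfrac12|u|^2+o_p(1).
\label{eq:local}
\end{equation}
By \eqref{eq:global}, $\hat u=\I^{1/2}(\hat\theta-\theta_0)$ is $O_p(1)$. Then \eqref{eq:local} gives
\[
\hat u=\Delta+o_p(1),\qquad2\{\ell^w(\hat\theta)-\ell^w(\theta_0)\}=|\Delta|^2+o_p(1).
\]
Extend $p_0$ by zero outside $\Theta$. Using \eqref{eq:local} on large balls and \eqref{eq:global} outside them,
\[
\int(1+|u|^2)\Bigl|\exp\{\ell^w(\theta)-\ell^w(\theta_0)\}\,p_0(\theta)-\exp(u^\top\Delta-|u|^2/2)\,p_0(\theta_0)\Bigr|\,du\to_p0 .
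\]
Normalizing proves (a).

\emph{Step 3: coverage.} Apply Theorem~\ref{thm:invariance} to $S(\theta_0)$. In the matched case $\Delta\rightsquigarrow N(0,\Id)$, which proves (b).

In general, $\Delta$ is a conditional expectation of variables $\Delta^*$ that have bounded second moments and converge in law to $Z\sim N(0,\Id)$. Let $Z'$ be a subsequential limit of $\hat u$. Jensen's inequality and uniform integrability give $E\psi(Z')\le E\psi(Z)$ for every convex Lipschitz $\psi$. Monotone approximation extends this to all convex $\psi$.

For a unit vector $b$, it follows that
\[
\Pr(|b^\top Z'|\ge r_\alpha)\le\frac{E(|b^\top Z|-z_\alpha)_+}{r_\alpha-z_\alpha}=\frac{2\phi(z_\alpha)-\alpha z_\alpha}{r_\alpha-z_\alpha}=\alpha .
\]
By (a), the error of the posterior mean of $a^\top\theta$, divided by its posterior standard deviation, equals $b_N^\top\hat u+o_p(1)$. Here $b_N=\I^{-1/2}a/|\I^{-1/2}a|$. Pass to subsequences along which $b_N$ converges and $\hat u$ converges in law. The portmanteau theorem gives (c). \qed

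\subsection{Proof of Theorem~\ref{thm:lmm}}
\label{app:lmm}

All expectations refer to the reference design, under which $R$ is independent of $y$. The constants $c,C$ do not depend on $N$, $\gamma$ or $R$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

\emph{Step 1: the quadratic representation.} Let $\Sigma_0=\Sigma_{\gamma_0}$, and let $P_\gamma$ be $\Sigma_{\gamma,s}^{-1}$ padded with zeros to size $M\times M$. Define
\[
\zeta=\Sigma_0^{-1/2}(y-X\beta_0),\qquad Q=Q_\gamma=\Sigma_0^{1/2}P_\gamma\Sigma_0^{1/2},
\]
\[
\tilde V_r=\Sigma_0^{-1/2}V_r\Sigma_0^{-1/2},\qquad G=\Sigma_0^{-1/2}X\I_\beta^{-1/2}.
\]
Then $\zeta$ is standard normal, and $Q_0:=Q_{\gamma_0}$ is an orthogonal projection. Since $c\Sigma_0\preceq\Sigma_\gamma\preceq C\Sigma_0$,
\[
cQ_0\preceq Q\preceq CQ_0,\qquad Q=Q_0QQ_0,\qquad\|\tilde V_r\|\le C,\qquad\partial Q/\partial\gamma_r=-Q\tilde V_rQ .
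\]
Put $D_a=\sum_r(\I_\gamma^{-1/2})_{ar}\tilde V_r$ and $\bar D_a=Q_0D_aQ_0$. By (i), $\delta:=\max_a\|D_a\|\to0$. The definition of $\I$ says that
\begin{equation}
E(G^\top Q_0G)=\Id,\qquad E\tr(\bar D_a\bar D_b)=2\cdot1\{a=b\}.
\label{eq:normal}
\end{equation}
In particular, $\Lambda=\|Q_0G\|_F^2+\sum_a\|\bar D_a\|_F^2$ has bounded mean.

The log-likelihood is quadratic in $\beta$. Taylor's formula in $\gamma$ gives the representation in (L1). The components of $S$ are
\[
S_\beta=G^\top Q\zeta,\qquad S_a=\tfrac12(\zeta^\top\bar D_a\zeta-\tr\bar D_a).
\]
The matrix $J$ is block diagonal, with blocks
\[
J_\beta=G^\top QG,\qquad J_\gamma=\int_0^12(1-r)H\{\gamma_0+r(\gamma-\gamma_0)\}\,dr,
\]
where $H_{ab}(\gamma)=\zeta^\top QD_aQD_bQ\zeta-\tfrac12\tr(QD_aQD_b)$. Clearly $ES=0$, and \eqref{eq:normal} gives $EJ(\theta_0)=\Id$.

\emph{Step 2: the effect of deleting a unit.} Deleting $j\in R$ removes at most $m$ elements from $s$. Let $E_j$ be the matrix whose columns are their coordinate vectors; units that remove nothing may be ignored. By the block inversion formula, $Q$ is replaced by $Q-\Gamma_j\Gamma_j^\top$, where
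\[
\Gamma_j=\Sigma_0^{1/2}P_\gamma E_j(E_j^\top P_\gamma E_j)^{-1/2}.
\]
The matrix $(E_j^\top P_\gamma E_j)^{-1}$ is the conditional covariance of the deleted responses given the remaining ones. It is dominated by $E_j^\top\Sigma_\gamma E_j\preceq C\,\Id$. Moreover, $\sum_jE_jE_j^\top\preceq m\,\Id$ and $P_\gamma^2\preceq\gamma_1^{-1}P_\gamma$. Hence
\[
\sum_{j\in R}\Gamma_j\Gamma_j^\top\preceq CQ_0 .
\]
Consequently $\|\Gamma_j\|\le C$, and for every matrix $L$ not depending on $j$,
\begin{equation}
\sum_{j\in R}\|L\Gamma_j\|_F^2\le C\|LQ_0\|_F^2 .
\label{eq:bessel}
\end{equation}
In addition, $\|G^\top\Gamma_j\|_F^2$ is at most $C$ times the sum of $|x_i^*|^2$ over the deleted elements. Condition (ii) therefore gives, for each $\gamma$,
\begin{equation}
E\sum_{j\in R}\|G^\top\Gamma_j\|_F^4\to0 .
\label{eq:leverage}
\end{equation}

\emph{Step 3: concentration of $J$.} By the Efron--Stein inequality and \eqref{eq:leverage}, the entries of $J_\beta$ have vanishing variances. Next,
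\[
\Var(H_{ab}\mid R)\le2\|Q\bar D_aQ\bar D_bQ\|_F^2\le C\delta^2\Lambda .
\]
The conditional mean of $H_{ab}$ is a linear combination of $\tr(QD_aQD_bQ)$ and $\tr(QD_aQD_b)$. Both before and after deleting $j$, we may replace $D_a,D_b$ in these traces by $\bar D_a,\bar D_b$, formed from the undeleted sample.

Expand the change in either trace caused by substituting $Q-\Gamma_j\Gamma_j^\top$ for $Q$. There are at most seven terms, and each contains $\Gamma_j$. After a cyclic permutation, each has the form
\[
\pm\tr(\bar DQ^l\Gamma_jL'),\qquad\bar D\in\{\bar D_a,\bar D_b\},\quad l\in\{0,1\}.
\]
The factor $L'$ contains the other barred matrix, so $\|L'\|\le C\delta$. As $\Gamma_j$ has at most $m$ columns, the term is at most $C\delta\|\bar DQ^l\Gamma_j\|_F$ in modulus.

By \eqref{eq:bessel}, the squared changes sum to at most $C\delta^2\Lambda$. The Efron--Stein inequality shows that both traces have variance $O(\delta^2)$, uniformly in $\gamma$. Thus the entries of $J_\gamma$ have vanishing variances. Taking $\gamma=\gamma_0$ also shows that $\Var\Lambda\to0$, so $E\Lambda^2=O(1)$.

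\emph{Step 4: derivatives.} Differentiation in $\gamma$ only inserts bounded factors $\tilde V_rQ$. A derivative of $S_\beta$ therefore has conditional second moment at most $C\Lambda$ given $R$. The same bound holds for $S_a$, which does not depend on $\theta$. A derivative of $J_\beta$ is bounded by $C\Lambda$.

A derivative of $H_{ab}$ is a finite sum of terms $\zeta^\top L\zeta$ and $\tr L$. Each $L$ is a product of $\bar D_a$, $\bar D_b$ and bounded factors, so its trace norm is at most $C\Lambda$. The conditional second moment is thus at most $C\Lambda^2$. This proves (L1).

\emph{Step 5: identification.} Let $\mu_i$ be the eigenvalues of $\Sigma_{\gamma_0,s}^{-1}\Sigma_{\gamma,s}$, which lie in $[c,C]$. Write $u=(u_\beta,u_\gamma)$. Then
\begin{align*}
2E\{\ell(\theta_0)-\ell(\theta)\mid R\}&=u_\beta^\top G^\top QGu_\beta+\sum_i(\log\mu_i+\mu_i^{-1}-1)\\
&\ge c\,u_\beta^\top G^\top Q_0Gu_\beta+c\sum_i(\mu_i-1)^2 .
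\end{align*}
The last sum equals $\|\sum_au_{\gamma,a}\bar D_a\|_F^2$. Taking expectations and using \eqref{eq:normal} completes (L2).

\emph{Step 6: the score.} Fix a vector $b$ and condition on $R$. After an orthogonal change of $\zeta$,
\[
b^\top S(\theta_0)=\sum_i\{g_i\zeta_i+\omega_i(\zeta_i^2-1)\},\qquad\max_i|\omega_i|\le C\delta .
\]
At a fixed argument $t$, the logarithm of its conditional characteristic function is
\[
-\tfrac12t^2\sum_i(g_i^2+2\omega_i^2)\,\{1+O(\delta)\}.
\]
The sum is the conditional variance. It tends to $|b|^2$ in probability by \eqref{eq:normal} and Step 3. Hence $S(\theta_0)\rightsquigarrow N(0,\Id)$.

For stability, take $\gamma=\gamma_0$ and put $\Pi_j=\Gamma_j\Gamma_j^\top$. Deleting $j$ changes $S_\beta$ by $G^\top\Pi_j\zeta$. It changes $2S_a$ by the centered quadratic form with matrix $\Pi_j\bar D_a+\bar D_a\Pi_j-\Pi_j\bar D_a\Pi_j$. The conditional second moment of the change in $S(\theta_0)$ is therefore at most $C\iota_j$, where
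\[
\iota_j=\|G^\top\Gamma_j\|_F^2+\sum_a\|\bar D_a\Gamma_j\|_F^2 .
\]
A Gaussian polynomial $Y$ of degree two satisfies $EY^4\le81(EY^2)^2$, so the conditional fourth moment is at most $C\iota_j^2$. Now use \eqref{eq:bessel}, \eqref{eq:leverage} and $\|\bar D_a\Gamma_j\|_F\le C\delta$ to obtain
\[
L_2\le CE\Lambda=O(1),\qquad L_4\le CE\sum_{j\in R}\|G^\top\Gamma_j\|_F^4+C\delta^2E\Lambda\to0 .
\]
This proves (L3). \qed

\subsection{Proof of Proposition~\ref{prp:compute}}
\label{app:compute}

\emph{Step 1: truncation.} The matrix $\Omega$ is affine in $\gamma$ with bounded derivatives, and $\|\Omega\|\le\varrho<1$ uniformly. On every sample, therefore,
\[
\|\ell-\ell_\nu\|_{H^{d+1}}\le C\nu^{d+1}\varrho^\nu(M+|y|^2),\qquad\|\ell_\nu\|_{H^{d+1}}\le C(M+|y|^2).
\]
Also $E(M+|y|^2)^2\le CM^2$. Take $\nu=\lceil C_1\log M\rceil$ with $C_1$ large. Theorem~\ref{thm:transfer}(b), applied in $H^{d+1}(\Theta)$, and the Sobolev embedding give $\sup_\Theta|\ell^w-\ell_\nu^w|\to_p0$.

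\emph{Step 2: extrapolation.} When the matrix powers are written out, each term of $\ell_\nu$ involves at most $\nu+1$ elements. Its multilinear extension $F_\nu$ thus has degree at most $D$, and so does the polynomial $\lambda\mapsto F_\nu(\lambda\xi)$. Lagrange interpolation at the points $\lambda_i=i/(D\kappa)$ gives
\[
\ell_\nu^w=\sum_{i=0}^Da_iF_\nu(\lambda_i\xi),\qquad\sum_{i=0}^D|a_i|\le\frac{(2D\kappa)^D}{D!}\le(6\kappa)^D=M^{O(1)} .
\]
Since $\lambda_i\xi_j\in[0,1]$, the average $\bar\ell_i$ is conditionally unbiased for $F_\nu(\lambda_i\xi)$. The root mean square of $\|\tilde\ell-\ell_\nu^w\|_{H^{d+1}}$ is therefore at most $C(6\kappa)^DM/\sqrt T$. This tends to zero when $T$ is a sufficiently large power of $M$. \qed

\end{document}
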